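# Least-Squares Reconstruction in a Low-Pass DCT Band with Random and Burst Losses: Mean Square Error, Critical Bandwidth and Growth Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stanković and Brajović gave a formula for the mean square error (MSE) of $K$ discrete cosine transform (DCT) coefficients fitted to $M$ out of $N$ samples of a nonsparse signal. We determine its range of validity when the fitted positions are prescribed and lie in a low-pass band. A fixed fraction of the samples is lost, either individually or in randomly ordered blocks of fixed length with general loss patterns. The unfitted components have arbitrary amplitudes, with random positions and signs. In this setting the formula is always a lower bound. Below an explicit critical bandwidth its relative error is $O(K/N)$, and we find the leading correction. When a whole band wider than the critical one is fitted, the MSE exceeds the formula by a factor exponential in $N$. We obtain the exact exponent and the large deviation rate of the error. A version for deterministic signals is proved below the critical bandwidth, for $K=o(N/\log N)$.**

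***Index Terms*—Burst losses, compressed sensing, discrete cosine transform, large deviations, least squares, mean square error.**

## I. Introduction

Audio frames are well concentrated in the DCT domain, often at low frequencies. Samples destroyed by clicks or packet loss can therefore be restored by fitting a few DCT components to the remaining samples. Real frames are not exactly sparse, so the omitted components leak into the fitted ones.

Suppose that $K$ coefficients are fitted to $M$ out of $N$ samples, that the omitted coefficients have energy $E_R$, and that the noise variance is $\sigma^2$. Following a Fourier version [2], Stanković and Brajović [1, Theorem 2 and (23)] give the MSE of the fitted coefficients as

$$\mathcal E_0=\frac{K(N-M)}{M(N-1)}E_R+\frac{KN}{M}\sigma^2. \tag{1}$$

Their experiments suggest that (1) also holds for short bursts. Their derivation amounts to replacing the random Gram matrix by its mean. The true MSE involves the mean of the inverse Gram matrix, which may be dominated by rare loss patterns.

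Exact or asymptotically exact errors are known for Gaussian and rotationally invariant models [3]–[5]. The limiting spectrum is known for random subsets of incoherent tight frames [6], [7]. A low-pass frame is not incoherent, and a limiting spectrum does not control the mean of the inverse. For independent sample points, Cohen, Davenport and Leviatan [8] bound the MSE of a truncated estimator when $K\lesssim M/\log M$. Strong noise amplification in band-limited reconstruction was observed numerically in [9], [10], and divergence of the expected error under independent uniform sampling is studied in [11]. Exponential ill-conditioning of deterministic Fourier submatrices is analyzed in [12], [13]. None of these works determines the MSE of the untruncated estimator in [1].

The main result of this paper is Theorem 2, which concerns prescribed positions in a low-pass band and a randomly arranged remainder. It proves (1), with a correction term, without logarithmic oversampling or truncation. It also gives the sharp bandwidth at which (1) breaks down, and the exponential growth rate beyond it. Individual losses and bursts are treated together, and the critical bandwidth is a single integral involving the generating polynomial of the loss pattern.

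Several tools are borrowed. Potential theory is used for polynomials bounded on discrete sets in [14]. Localized interpolation at Fekete points is used in [15]. Our harmonic majorant argument follows Littlewood's subordination principle and its use for conjugate functions [16]. Inequality (20) is a finite-alphabet form of an inequality of Augeri [17, Proposition 2.4].

Section II fixes the notation. Section III introduces the loss model and states the theorem on the inverse Gram matrix, which is proved in the Appendix. Noise is treated in Section IV, nonsparse signals in Section V, and typical audio losses in Section VI.

## II. Basic Definitions

Let $\theta_n=\pi(2n+1)/(2N)$ and $\phi_k(n)=a_k\cos k\theta_n$, where $a_0=\sqrt{1/N}$ and $a_k=\sqrt{2/N}$ for $0<k<N$. A signal with DCT coefficients $X(k)$ is

$$x(n)=\sum_{k=0}^{N-1}X(k)\phi_k(n),\qquad n=0,\dots,N-1.$$

The available positions form a set $\mathbf M$ of size $M<N$, with indicator $\delta_n$. The vector $\mathbf y$ contains the values $x(n)+\varepsilon(n)$, $n\in\mathbf M$. The noise $\varepsilon$ is white, has mean zero and variance $\sigma^2$, and is independent of everything else.

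The fitted positions form a set $\mathbf K\subseteq\{0,\dots,B-1\}$ of size $K\ge1$, where $B\le M$ is the bandwidth. Put

$$\mathbf A=[\phi_k(n)]_{n\in\mathbf M,\,k\in\mathbf K},\qquad \mathbf G=\mathbf A^T\mathbf A,\qquad P(n,n')=\sum_{k\in\mathbf K}\phi_k(n)\phi_k(n').$$

A nonzero polynomial of degree less than $B$ in $\cos\theta$ cannot vanish at $M$ of the points $\theta_n$. Hence $0\prec\mathbf G\preceq\mathbf I$ for every $\mathbf M$. The estimate and its MSE are

$$\mathbf X_K=\mathbf G^{-1}\mathbf A^T\mathbf y,\qquad \mathcal E=\mathbb E\|\mathbf X_K-\mathbf X_T\|_2^2,$$

where $\mathbf X_T=(X(k))_{k\in\mathbf K}$. The omitted energy is $E_R=\sum_{k\notin\mathbf K}X(k)^2$.

Positive constants $C,c$ may depend on the loss model and on fixed parameters, but not on $N$, $\mathbf K$ or the signal. Estimates containing them hold for all sufficiently large $N$.

## III. Observations with Random and Burst Losses

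Fix $L\ge1$ and divide the frame into $J=N/L$ consecutive blocks. A *mask* is a subset of $\{0,\dots,L-1\}$ that specifies the available samples in a block. A given list of $J$ masks is assigned to the blocks in uniformly random order. We assume throughout that:

1. The masks come from a fixed family, and the relative frequency of each member has a positive limit as $N\to\infty$.
2. The masks do not all have the same size.
3. Every position in a block belongs to equally many masks of the list, so that $\mathbb E\delta_n=p_N:=M/N$.

For $L=1$ this is uniform sampling without replacement, as in [1]. The model also includes lost packets, and clicks with a prescribed distribution of lengths that are shifted cyclically within their blocks.

Let $\tau_j$ be the number of available samples in block $j=0,\dots,J-1$. Let $q_\tau$ be the limiting fraction of masks of size $\tau$; only sizes with $q_\tau>0$ are considered. Define

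$$F(z)=\sum_\tau q_\tau z^\tau,\qquad p=\frac{F'(1)}L=\lim p_N\in(0,1),$$

$$\kappa_\beta=\frac4{\pi L}\int_0^1\frac{u^\beta F'(u^\beta)}{F(u^\beta)}\,\frac{du}{1+u^2},\qquad\beta>0. \tag{2}$$

The number $\kappa_\beta\in(0,p)$ is continuous and decreasing in $\beta$, and it tends to $p$ as $\beta\to0$. The critical bandwidth for the MSE will be $\kappa_4N$.

For $m\ge0$, let $U_m\ge0$ be a random variable with

$$\Pr(U_m>t)=\frac2\pi\arctan\frac{\sinh m}{\cosh t},\qquad t\ge0.$$

For real $\beta$ put

$$\Phi_\lambda(t)=\frac1L\log\sum_\tau q_\tau e^{\lambda_\tau-\beta\tau t},\qquad R_\beta(m)=\min_{\lambda:\ \sum q_\tau\lambda_\tau=0}\mathbb E\,\Phi_\lambda(U_m). \tag{3}$$

For $0<\kappa<p$ and $s>0$, the two exponents that we need are

$$\Psi_\beta(\kappa)=\max_{m\ge0}\,[\beta\kappa m+R_\beta(m)],\qquad I(s)=\inf_{m\ge0}\sup_{\beta\ge0}\Big[\beta\Big(\frac s4-\kappa m\Big)-R_\beta(m)\Big]. \tag{4}$$

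**Theorem 1:** Let $\alpha\ge1$.

(a) If $B\le\kappa N$ for a fixed $\kappa<\kappa_{4\alpha}$, then $\mathbb E\operatorname{tr}\mathbf G^{-\alpha}\le CN$ for every $\mathbf K\subseteq\{0,\dots,B-1\}$.

(b) If $\mathbf K=\{0,\dots,K-1\}$ and $K/N\to\kappa\in(0,p)$, then

$$\frac1N\log\mathbb E\operatorname{tr}\mathbf G^{-\alpha}\to\Psi_{4\alpha}(\kappa).$$

The limit is finite, and it is positive exactly when $\kappa>\kappa_{4\alpha}$.

(c) Under the assumptions of (b), at every continuity point of the nondecreasing function $I:(0,\infty)\to(0,\infty]$,

$$\frac1N\log\Pr\big(\operatorname{tr}\mathbf G^{-1}\ge e^{sN}\big)\to-I(s).$$

The proof is in the Appendix.

*Example 1:* Some restriction on $\mathbf K$ is necessary. Take $L=1$, let $K$ divide $N$, and let $\mathbf K$ consist of the multiples of $N/K$. The full $N\times K$ matrix then has only $K$ distinct rows, each repeated $N/K$ times. If $N/K\le N-M$, all copies of one row are missing with positive probability, and $\mathbf G$ is then singular.

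### A. Comparison with Independent Blocks

**Lemma 1:** Let a probability law on the mask family differ from the frequencies in the list by at most $\gamma$. Independent masks with this law can be coupled to $\mathbf M$ so that, conditionally on $\mathbf M$, each block has a different mask in the two models with probability at most $C(N^{-1/2}+\gamma)$.

*Proof:* Draw the independent masks first. Among the orderings of the list at minimal Hamming distance from them, choose one uniformly. The joint law is invariant under permutations of the blocks, so this ordering is uniform. The distance is half the $\ell_1$ distance between the vectors of mask counts, so its mean is at most $C(\sqrt J+\gamma J)$. By the same invariance, the conditional probability of a mismatch in a block depends only on the mask of that block. Each mask occupies at least $cJ$ blocks, which gives the bound. ∎

Quantities in the independent model will carry a prime.

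## IV. Amplification of Additive Noise

Noise contributes $\sigma^2\,\mathbb E\operatorname{tr}\mathbf G^{-1}$ to the MSE. Let $\mathbf H=\mathbf G/p_N$, so that $\mathbb E\mathbf H=\mathbf I$. Define $\Delta$ and $\Delta_2$ by

$$\mathbb E\operatorname{tr}\mathbf G^{-1}=\frac{KN}M(1+\Delta),$$

$$\Delta_2=\frac1K\mathbb E\operatorname{tr}(\mathbf H-\mathbf I)^2=\frac{N^2}{KM^2}\sum_{n,n'}\operatorname{Cov}(\delta_n,\delta_{n'})P(n,n')^2. \tag{5}$$

The covariances are explicit. Within one block they equal the covariances of the corresponding mask positions over the list. For different blocks, these values are multiplied by $-1/(J-1)$.

**Proposition 1:** We always have $\Delta\ge p_N\Delta_2\ge0$. If $B\le\kappa N$ for a fixed $\kappa<\kappa_4$, then

$$\Delta_2=O(K/N),\qquad \Delta=\Delta_2+O\big((K/N)^{3/2}\big). \tag{6}$$

*Proof:* The eigenvalues $u_i$ of $\mathbf H$ lie in $(0,1/p_N]$. The first claim follows from $1/u=1-(u-1)+(u-1)^2/u$.

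Put $\rho=K/N$. In the independent model with the exact frequencies of the list,

$$\mathbf H'-\mathbf I=\sum_j\mathbf Y_j,\qquad \mathbf Y_j=p_N^{-1}\mathbf A_j^T\operatorname{diag}(\delta_n'-p_N)\mathbf A_j,$$

where $\mathbf A_j$ contains all $L$ rows of block $j$. The $\mathbf Y_j$ are independent and centered. Since $\|\mathbf A_j\|^2\le2L\rho$ and $\sum_j\mathbf A_j^T\mathbf A_j=\mathbf I$, we have $\|\mathbf Y_j\|\le C\rho$ and $\sum_j\mathbf Y_j^2\preceq C\rho\mathbf I$.

The matrix Bernstein bound [18, Lemmas 3.4 and 6.7] gives

$$\mathbb E\operatorname{tr}e^{t\sum\mathbf Y_j}\le\operatorname{tr}e^{t^2\sum\mathbb E\mathbf Y_j^2}$$

whenever $|t|\,\|\mathbf Y_j\|\le1$ almost surely for all $j$. By Lemma 1, $\|\mathbf H-\mathbb E[\mathbf H'\mid\mathbf M]\|\le CN^{-1/2}\le C\sqrt\rho$. The trace exponential is convex and monotone, so

$$\mathbb E\operatorname{tr}e^{t(\mathbf H-\mathbf I)}\le CKe^{Ct^2\rho},\qquad |t|\le c/\rho. \tag{7}$$

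Taking $t=\pm c\rho^{-1/2}$ gives $\mathbb E\sum_i|u_i-1|^l\le C_lK\rho^{l/2}$ for every $l$. In particular, $\Delta_2=O(\rho)$.

Expanding $1/u$ by one more term gives

$$K|\Delta-\Delta_2|\le2\,\mathbb E\sum_i|u_i-1|^3+\mathbb E\sum_{u_i<1/2}u_i^{-1}.$$

Choose $\alpha>1$ with $\kappa<\kappa_{4\alpha}$. By Hölder's inequality and Theorem 1(a), the last term is at most

$$(CN)^{1/\alpha}\big(\mathbb E\#\{i:u_i<1/2\}\big)^{1-1/\alpha}\le C_lK\rho^{-1/\alpha+(1-1/\alpha)l/2}.$$

A sufficiently large $l$ gives (6). ∎

## V. Reconstruction of Nonsparse Signals

**Theorem 2:** Fix $\mathbf K\subseteq\{0,\dots,B-1\}$, with $B\le M$, and arbitrary coefficients on $\mathbf K$. Assign $N-K$ arbitrary amplitudes of total energy $E_R$ to the other positions in uniformly random order, with independent symmetric signs, independently of $\mathbf M$. Assume $E_R+\sigma^2>0$.

(a) For every $N$,

$$\mathcal E=\frac{K(N-M+N\Delta)}{M(N-K)}E_R+\frac{KN}M(1+\Delta)\sigma^2\ \ge\ \mathcal E_0. \tag{8}$$

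(b) If $B\le\kappa N$ for a fixed $\kappa<\kappa_4$, then $\mathcal E\le(1+CK/N)\mathcal E_0$. Replacing $\Delta$ in (8) by the explicit quantity $\Delta_2$ gives $\mathcal E$ with relative error $O((K/N)^{3/2})$.

(c) If $\mathbf K=\{0,\dots,K-1\}$ and $K/N\to\kappa\in(\kappa_4,p)$, then

$$\mathcal E=\mathcal E_0\,e^{N\Psi_4(\kappa)+o(N)},\qquad \Psi_4(\kappa)>0.$$

*Proof:* Let $\mathbf A_R$ contain the sampled columns outside $\mathbf K$, and let $\mathbf X_R$ contain their coefficients. The error vector is $\mathbf G^{-1}\mathbf A^T(\mathbf A_R\mathbf X_R+\boldsymbol\varepsilon)$. The covariance of $\mathbf X_R$ is $E_R\mathbf I/(N-K)$, and orthogonality gives $\mathbf A_R\mathbf A_R^T=\mathbf I-\mathbf A\mathbf A^T$. Therefore

$$\mathbb E\big[\|\mathbf X_K-\mathbf X_T\|_2^2\mid\mathbf M\big]=\frac{\operatorname{tr}\mathbf G^{-1}-K}{N-K}E_R+\sigma^2\operatorname{tr}\mathbf G^{-1}. \tag{9}$$

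Averaging gives the identity in (8). Since $\Delta\ge0$, comparison with (1) gives

$$1+\Delta\le\frac{\mathcal E}{\mathcal E_0}\le\frac{N-1}{N-K}\Big(1+\frac\Delta{1-p_N}\Big).$$

Part (b) now follows from Proposition 1, and part (c) from Theorem 1(b). ∎

For $\sigma=0$, (8) gives $\mathcal E/\mathcal E_0\ge(N-1)/(N-K)$. Under the assumption of (b), the noiseless formula of [1] is thus asymptotically exact if and only if $K=o(N)$.

By (9), Theorem 1(c) also gives the large deviation rate of the conditional error divided by $\mathcal E_0$. Since $I(s)>0$, the growth in Theorem 2(c) comes from exponentially rare loss patterns, which a simulation may never encounter.

### A. Deterministic Signals and Detected Positions

For a fixed signal, let $r(n)=\sum_{k\notin\mathbf K}X(k)\phi_k(n)$ and

$$\mathcal E_1=\frac{N^2}{M^2}\sum_{n,n'}\operatorname{Cov}(\delta_n,\delta_{n'})P(n,n')r(n)r(n').$$

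**Theorem 3:** Let $\sigma=0$, $K=o(N/\log N)$, and $B\le\kappa N$ for a fixed $\kappa<\kappa_4$. Then, uniformly over deterministic signals and for every fixed $l$,

$$\mathcal E=(1+o(1))\mathcal E_1+O(N^{-l})\|\mathbf X\|_2^2. \tag{10}$$

Suppose in addition that, for some $\gamma_N\to\infty$,

$$\min_{k\in\mathbf K}|X(k)|-\max_{k<B,\,k\notin\mathbf K}|X(k)|\ge\gamma_N\sqrt{\frac{\log N}N}\,\|\mathbf X\|_2.$$

Then (10) also holds when the fitted positions are detected as those of the $K$ largest values of $|X_0(k)|$, $k<B$, where $X_0(k)=\sum_{n\in\mathbf M}x(n)\phi_k(n)$.

*Proof:* The error on $\mathbf K$ is $\mathbf H^{-1}\mathbf v$, where $v_k=p_N^{-1}\sum_n(\delta_n-p_N)\phi_k(n)r(n)$. We have $\mathbb E\|\mathbf v\|_2^2=\mathcal E_1$. By (7), there is a sequence $\eta_N\to0$ such that $\|\mathbf H-\mathbf I\|\le\eta_N$ outside an event whose probability is smaller than every power of $1/N$.

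Lemma 1, Jensen's inequality and Hoeffding's lemma for the independent blocks give

$$\mathbb E\,e^{t(X_0(k)-p_NX(k))}\le Ce^{Ct^2\|\mathbf X\|_2^2/N},\qquad t\in\mathbb R.$$

Under the gap condition, detection therefore also fails with probability smaller than every power of $1/N$.

Outside these events, the squared error is $(1+o(1))\|\mathbf v\|_2^2$. Always $\|\mathbf v\|_2\le\|\mathbf X\|_2/p_N$. Let $\mathbf G_B$ be the Gram matrix of the whole band. By interlacing, the squared error on any subset of the band is at most $\|\mathbf G_B^{-1}\|\,\|\mathbf X\|_2^2$. Hölder's inequality and Theorem 1(a), with some $\alpha>1$, bound the contribution of the exceptional events by $O(N^{-l})\|\mathbf X\|_2^2$. ∎

## VI. Application to Audio Loss Patterns

*Example 2 (individual losses):* Here $L=1$ and $F(z)=1-p+pz$, so

$$\kappa_4=\frac4\pi\int_0^1\frac{pu^4}{1-p+pu^4}\,\frac{du}{1+u^2}\ \ge\ p\Big(1-\frac8{3\pi}\Big).$$

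The condition $M\ge6.62B$ thus suffices for Theorem 2(b) at every $p$. For $p=1/2$,

$$\kappa_4=\frac12-\frac{\sqrt2}\pi\log(1+\sqrt2)\approx0.103.$$

Let $K_1$ count the nonzero $k\in\mathbf K$ with $N-k\notin\mathbf K$. From $NP(n,n)=K+\sum_{k\in\mathbf K\setminus\{0\}}\cos2k\theta_n$ we get $N\sum_nP(n,n)^2=K^2+K_1/2$. Hence

$$\Delta_2=\frac{N-M}{M(N-1)}\Big(K-1+\frac{K_1}{2K}\Big),\qquad \mathcal E_1=\frac{N(N-M)}{M(N-1)}\sum_nP(n,n)r(n)^2.$$

The first term of (1) results from $\mathcal E_1$ when $P(n,n)$ is replaced by its average $K/N$.

*Example 3 (lost packets):* Here $F(z)=1-p+pz^L$, so

$$\kappa_4=\frac4\pi\int_0^1\frac{pu^{4L}}{1-p+pu^{4L}}\,\frac{du}{1+u^2}\sim\frac1{2\pi L}\log\frac1{1-p}\qquad(L\to\infty).$$

Under the assumptions of Theorem 2, formula (1) survives burst losses, as observed in [1]. The bandwidth in which it does so is inversely proportional to the packet length for long packets.

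## VII. Conclusion

For prescribed positions in a low-pass band and a randomly arranged remainder, formula (1) is the leading term of the MSE below the bandwidth $\kappa_4N$. For a fully fitted wider band, it is too small by the factor $e^{N\Psi_4+o(N)}$. At the critical value itself we prove only that the exponent is zero. Positions outside a low-pass band, and detection without a gap condition, are not covered.

## Appendix: Proof of Theorem 1

### A. The Function $R_\beta$

Let $V$ have density $1/(\pi\cosh t)$, independently of $U_m$, and let $S(t)=\Pr(|V|>t)$. Integration gives $\Pr(U_m>t)=\Pr(t-m<V<t+m)$. For a Lipschitz $C^1$ function $\Phi$ on $[0,\infty)$, let $\tilde\Phi$ be the odd extension of $\Phi-\Phi(0)$. Then

$$\mathbb E\Phi(U_m)=\Phi(0)+\mathbb E\tilde\Phi(m+V),\qquad \frac d{dm}\mathbb E\Phi(U_m)=\mathbb E\Phi'(|m+V|). \tag{11}$$

We also have $\mathbb EU_m=m$ and $\Pr(U_m=0)=S(m)$.

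The objective in (3) is strictly convex and coercive on its hyperplane. Its minimizer $\lambda(m)$ is therefore unique and continuous in $(\beta,m)$. Consequently $R_\beta(m)$ can be differentiated in either variable with $\lambda$ held at the minimizer. The stationarity condition is

$$\mathbb E\,q(\tau\mid U_m)=q_\tau,\qquad q(\tau\mid t):=q_\tau e^{\lambda_\tau-\beta\tau t-L\Phi_\lambda(t)}. \tag{12}$$

**Lemma 2:** For fixed $\beta>0$ and all $m\ge0$,

$$|\lambda_\tau(m)|\le Cm,\qquad R_\beta(m)\le C-\beta pm,\qquad R_\beta(m)\le-\beta\kappa_\beta m.$$

Moreover, $R_\beta(0)=0$ and $R_\beta'(0)=-\beta\kappa_\beta$.

*Proof:* The choice $\lambda=0$ shows that $R_\beta\le0$. Jensen's inequality in (12) gives $\lambda_\tau\le\beta\tau m+LR_\beta(m)\le\beta Lm$. Together with $\sum q_\tau\lambda_\tau=0$, this proves the first bound.

The choice $\lambda_\tau=\beta m(\tau-Lp)$ gives $R_\beta(m)\le\beta\,\mathbb E(m-U_m)_+-\beta pm$. Since $\mathbb E(m-U_m)_+=\mathbb E(U_m-m)_+\le\mathbb EV_+$, the second bound follows.

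At $m=0$ the minimizer is $\lambda=0$. Hence $R_\beta(0)=0$ and $R_\beta'(0)=\mathbb E\Phi_0'(|V|)$. The substitution $u=e^{-t}$ shows that this equals $-\beta\kappa_\beta$.

It remains to show that $R_\beta'(m)\le R_\beta'(0)$. The density of $|V|$ is log-concave, so $S$ is log-concave and $S(m+t)\le S(m)S(t)$. Thus, for $t\ge0$,

$$\Pr(|m+V|>t)=\Pr(U_m>t)+S(m+t)\le\Pr(U_m>t)+\Pr(U_m=0)S(t)\le\Pr(U_m+|V|>t).$$

Let $\Phi=\Phi_{\lambda(m)}$, which is convex. Let $\nu$ be the positive measure on $(0,\infty)$ with $\nu((t,\infty))=2/(\pi\cosh t)$. By (11) and Fubini's theorem,

$$R_\beta'(m)\le\mathbb E\Phi'(U_m+|V|)=\int\mathbb E[\Phi(U_m+t)-\Phi(U_m)]\,d\nu(t).$$

The integrand equals $L^{-1}\mathbb E\log\sum_\tau q(\tau\mid U_m)e^{-\beta\tau t}$. By Jensen's inequality and (12), it is at most $\Phi_0(t)$. Finally, $\int\Phi_0\,d\nu=\mathbb E\Phi_0'(|V|)=R_\beta'(0)$. ∎

It follows that $\Psi_\beta$ is finite and convex on $(0,p)$, hence continuous, and that it is positive exactly for $\kappa>\kappa_\beta$. Choosing $\beta>0$ with $\kappa_\beta\ge\kappa$ in (4) gives $I(s)\ge\beta s/4>0$.

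### B. Green Functions

Identify $\theta$ with $e^{i\theta}$, and write $|\theta|$ for the distance to $2\pi\mathbb Z$. Let

$$\ell(\theta)=-\log|1-e^{i\theta}|=\sum_{k\ge1}\frac{\cos k\theta}k.$$

Let $\Gamma$ be a nonempty finite union of closed nondegenerate arcs, and let $b\notin\Gamma$ be a point of the circle. Let $g$ be the Green function of $\overline{\mathbb C}\setminus\Gamma$ with pole $b$, restricted to the circle. Let $\omega$ be the harmonic measure at $b$, which is a probability measure on $\Gamma$. Then $g\ge0$, $g=0$ on $\Gamma$, and [19, Section II.4]

$$g(\theta)=m+\ell(\theta-b)-\int\ell(\theta-t)\,d\omega(t). \tag{13}$$

Here $m$ is the value of the Green function at infinity. By (13), it is also the mean of $g$.

The nodes $Z=\{\pm\theta_n\}$ have spacing $h=\pi/N$. A *grid arc* is a closed arc between adjacent nodes. Put $Y=\{\pm\theta_n:n\in\mathbf M\}$.

For $b\in Z$, let $\mathcal F_b$ be the finite family of functions (13) for which $\Gamma$ is a union of grid arcs. We add the function $g=0$, with $m=0$ and $\omega$ the unit mass at $b$. The numbers $m$ and measures $\omega$ below always belong to the function $g$ under consideration. A grid arc has capacity $\sin(h/4)$, so

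$$m\le\log\frac2{\sin(h/4)}\le C\log N.$$

Block $j$ corresponds to the two *block arcs* $\pm[jLh,(j+1)Lh]$. Let $g_j$ be the mean of $g$ over their union. Then $\sum_jg_j=Jm$.

**Lemma 3:** Every $g\in\mathcal F_b$ satisfies

$$\int(1+N|t-b|)^{3/4}d\omega(t)\le C(1+Nm)^{3/4}, \tag{14}$$

$$\Big|\sum_{y\in Y}g(y)-2\sum_j\tau_jg_j\Big|\le C(1+Nm)^{3/4}\quad\text{if }b\notin Y, \tag{15}$$

$$\frac1J\sum_j\Phi(g_j)\le\mathbb E\Phi(U_m). \tag{16}$$

In (16), $\Phi$ is any convex $C^2$ function with bounded first and second derivatives.

*Proof:* We may assume $g\ne0$.

*Proof of (14).* Since $g\ge0$, the mean of $g(\theta)\cos k(\theta-b)$ is at most $m$. By (13),

$$\int(1-\cos k(t-b))\,d\omega(t)\le2\min(1,km).$$

Multiply by $k^{-7/4}$ and sum over $k\ge1$. Since $\sum_kk^{-7/4}(1-\cos kt)\ge c|t|^{3/4}$, we get $\int|t-b|^{3/4}d\omega\le Cm^{3/4}$. This implies (14).

*Proof of (15).* For a node $z\ne b$, define a measure $\mu_z$ of total mass zero as follows. Start with the uniform probability on the block arc containing $z$. If $z\notin\Gamma$, subtract the unit mass at $z$. If $z\in\Gamma$, subtract the uniform probability on a grid arc of $\Gamma$ ending at $z$. In both cases, $\int g\,d\mu_z$ is the mean of $g$ over the block arc minus $g(z)$. With $k_z=\ell*\mu_z$, (13) gives

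$$\int g\,d\mu_z=\int[k_z(b)-k_z(t)]\,d\omega(t).$$

For $t\in\Gamma\cup\{b\}$ we have $|k_z(t)|\le C/(1+|t-z|/h)$. When $|t-z|\ge2Lh$, this follows from $|\ell'(\theta)|\le1/|\theta|$. Otherwise, both parts of $\mu_z$ have potential $\log(1/h)+O(1)$ at $t$, because any point mass is at distance at least $h$ from $t$.

When $|z-b|\ge2|t-b|+4Lh$, the bound $|\ell''(\theta)|\le C/|\theta|^2$ gives

$$|k_z(b)-k_z(t)|\le Ch|t-b|/|z-b|^2.$$

Using this bound for the distant nodes and the previous one for the others,

$$\sum_{z\ne b}|k_z(b)-k_z(t)|\le C\log(2+N|t-b|).$$

Now (14) gives (15).

*Proof of (16).* In the unit disc put

$$\zeta(w)=m+\int\big[\log(1-we^{-it})-\log(1-we^{-ib})\big]\,d\omega(t).$$

Its real part is the Poisson integral of $g$, so it is nonnegative, and $\zeta(0)=m$. Each map $w\mapsto(1-we^{-it})/(1-we^{-ib})$ sends the disc to a half-plane bounded by a line through $0$. The oscillation of $\operatorname{Im}\zeta$ is therefore at most $\pi$. As $\zeta$ is an open map, $|\operatorname{Im}\zeta-t_0|<\pi/2$ for some $t_0$.

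Assume $\Phi(0)=0$. Let $\mathcal H(s,t)$ be the Poisson integral in the strip $|t|<\pi/2$ with boundary values $\tilde\Phi(s)$ on both sides. On the center line, $\mathcal H(s,0)=\mathbb E\tilde\Phi(s+V)$.

The function $\mathcal H_{ss}$ is bounded, harmonic and odd in $s$, and its boundary values are nonnegative for $s>0$. By the maximum principle, $\mathcal H_{ss}\ge0$ for $s\ge0$. For such $s$, the function $\mathcal H$ is thus concave and even in $t$, and

$$\Phi(s)\le\mathcal H(s,t)\le\mathcal H(s,0).$$

The function $\mathcal H(\operatorname{Re}\zeta,\operatorname{Im}\zeta-t_0)$ is harmonic in the disc. Hence the mean of $\Phi(\operatorname{Re}\zeta)$ on any circle centered at $0$ is at most

$$\mathcal H(m,-t_0)\le\mathcal H(m,0)=\mathbb E\Phi(U_m).$$

As the radius tends to one, $\operatorname{Re}\zeta$ tends to $g$ in $L^1$. The same bound therefore holds for the mean of $\Phi(g)$. Jensen's inequality on each block gives (16). ∎

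### C. An Upper Bound for Every Loss Pattern

**Lemma 4:** Let $\alpha\ge1$, $B\le\kappa N$ and $\kappa<\kappa'<p$. For every $\mathbf M$,

$$\operatorname{tr}\mathbf G^{-\alpha}\le C\sum_{b\in Z}\exp\Big(4\alpha\max_{g\in\mathcal F_b}\Big[\kappa'Nm-\sum_j\tau_jg_j\Big]\Big). \tag{17}$$

*Proof:* Put $d=\lfloor(\kappa+\kappa')N/2\rfloor$. Choose $2d+1$ nodes of $Y$ that maximize the product of their mutual distances in the plane. Let $l_y$ be the corresponding trigonometric Lagrange polynomials of degree $d$. Replacing one chosen node cannot increase the product, so $|l_y|\le1$ on $Y$. Set $W(b)=\max_y|l_y(b)|$.

Let $D=d-B+1$ and

$$\psi(\theta)=\Big(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Big)^2.$$

Then $\psi$ has degree $d-B$, $\psi(0)=1$, and $\sum_{z\in Z}\psi(z-b)=2N/D\le C$.

Let $f$ be a cosine polynomial with frequencies in $\mathbf K$. Interpolation of $f\psi(\cdot-b)$ and the Cauchy–Schwarz inequality give

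$$f(b)^2\le CW(b)^2\sum_{y\in Y}\psi(y-b)f(y)^2.$$

Summing over $b\in Z$ gives $\mathbf I\preceq\mathbf A^T\operatorname{diag}(w_n)\mathbf A$, where

$$w_n=C\sum_b[\psi(\theta_n-b)+\psi(\theta_n+b)]W(b)^2.$$

Thus $\mathbf G^{-1}\preceq\mathbf Q^T\operatorname{diag}(w_n)\mathbf Q$, where $\mathbf Q=\mathbf A\mathbf G^{-1/2}$ has orthonormal columns. Interlacing and Jensen's inequality yield

$$\operatorname{tr}\mathbf G^{-\alpha}\le\sum_nw_n^\alpha\le C\sum_bW(b)^{2\alpha}. \tag{18}$$

Terms with $W(b)\le1$ are covered by $g=0$ in (17). Suppose that $W(b)>1$, so that $b\notin Y$, and let $l$ be a Lagrange polynomial attaining $W(b)$. Its $2d$ zeros form a set $Y_0\subsetneq Y$, and

$$\log|l(\theta)|=\text{const}-\sum_{y\in Y_0}\ell(\theta-y).$$

This function is concave between consecutive zeros. Starting from any $y\in Y\setminus Y_0$, it therefore decreases in one direction until the next zero, which is a node. Hence $|l|\le1$ on a grid arc ending at $y$.

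Let $\Gamma$ be the union of these arcs. It does not contain $b$. Its Green function $g\in\mathcal F_b$ vanishes on $Y\setminus Y_0$, and (13) gives

$$\log W(b)\le\log|l(b)|-\int\log|l|\,d\omega=\sum_{y\in Y_0}(m-g(y))=2dm-\sum_{y\in Y}g(y).$$

Apply (15), and use $C(1+Nm)^{3/4}\le C'+(\kappa'-\kappa)Nm$. This gives

$$\log W(b)\le C'+2\Big[\kappa'Nm-\sum_j\tau_jg_j\Big].$$

Substitution in (18) proves (17). ∎

### D. Averaging over Loss Patterns

**Lemma 5:** For fixed $\beta,\eta>0$ and every $b\in Z$,

$$\mathbb E\exp\max_{g\in\mathcal F_b}\Big[-\beta\sum_j\tau_jg_j-NR_\beta(m)-\eta Nm\Big]\le C.$$

*Proof: Step 1 (independent blocks).* For each $g$ put

$$v_j(\tau)=\lambda_\tau(m)-\beta\tau g_j,\qquad \Lambda(v)=\log\sum_\tau q_\tau e^{v(\tau)}.$$

By (16), $\sum_j\Lambda(v_j)\le NR_\beta(m)$. By Lemma 2, $\sum_j\max_\tau|v_j(\tau)|\le CNm$. Since $\sum q_\tau\lambda_\tau=0$ and the frequencies converge, $\sum_j\lambda_{\tau_j}(m)=o(1)Nm$.

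Apply Lemma 1 with the limiting frequencies. It gives

$$\sum_jv_j(\tau_j)=\mathbb E\Big[\sum_jv_j(\tau_j')\,\Big|\,\mathbf M\Big]+o(1)Nm.$$

Both $o(1)$ terms are uniform in $g$ and $\mathbf M$. By Jensen's inequality, the expectation in the lemma is at most

$$\mathbb E\exp\max_g\Big[\sum_j\big(v_j(\tau_j')-\Lambda(v_j)\big)-\frac\eta2Nm\Big]. \tag{19}$$

*Step 2 (random signs).* Let $\epsilon_{j\tau}$ be independent symmetric signs. For any finite family $(c^i,v^i)$, we claim that

$$\log\mathbb E\exp\max_i\Big[c^i+\sum_j\big(v_j^i(\tau_j')-\Lambda(v_j^i)\big)\Big]\le\mathbb E\max_i\Big[c^i+2^{L+1}\sum_{j,\tau}\epsilon_{j\tau}v_j^i(\tau)\Big]. \tag{20}$$

Consider one block, and let the index $0$ maximize $c^i$. The function $v\mapsto v(\tau)-\Lambda(v)$ is 1-Lipschitz in $\ell_1$, and $\mathbb Ee^{v^0(\tau')-\Lambda(v^0)}=1$. The left side is therefore at most $\max_i[c^i+\|v^i-v^0\|_1]$.

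The right side is unchanged if every $v^i$ is replaced by $v^i-v^0$. The maximum is then always at least $c^0\ge c^i$. With probability at least $2^{-L-1}$, the signs match those of $v^i-v^0$. The right side is thus at least $c^i+\|v^i-v^0\|_1$ for every $i$. This proves the one-block case.

For several blocks, apply this case to the last block conditionally on the others. Hölder's inequality, in the form $\log\mathbb E_{\tau'}\exp\mathbb E_\epsilon Q\le\mathbb E_\epsilon\log\mathbb E_{\tau'}e^Q$, moves the new signs outside. Induction gives (20).

*Step 3 (the signed sum).* Let $\ell_j(t)$ be the mean of $\ell(\cdot-t)$ over the two arcs of block $j$. Put $\chi_\tau=\sum_j\epsilon_{j\tau}\ell_j$. By (13),

$$\sum_j\epsilon_{j\tau}v_j(\tau)=(\lambda_\tau-\beta\tau m)\sum_j\epsilon_{j\tau}+\beta\tau\int[\chi_\tau(t)-\chi_\tau(b)]\,d\omega(t).$$

Jensen's inequality and Parseval's identity give

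$$\sum_j(\ell_j(t)-\ell_j(t'))^2\le J\sum_{k\ge1}\frac{1-\cos k(t-t')}{k^2}\le CN|t-t'|.$$

Hence $\mathbb E|\chi_\tau(t)-\chi_\tau(t')|^4\le C(N|t-t'|)^2$. The process $\chi_\tau$ is continuous, so dyadic chaining gives

$$\Big\|\sup_{N|t-b|\le u}|\chi_\tau(t)-\chi_\tau(b)|\Big\|_{L^4}\le C\sum_{k\ge0}2^{k/4}(u2^{-k})^{1/2}\le C\sqrt u.$$

Summing over $u=1,2,4,\dots$ shows that $\mathbb E\,\Xi^4\le C$, where

$$\Xi=\max_\tau\sup_t\frac{|\chi_\tau(t)-\chi_\tau(b)|}{(1+N|t-b|)^{3/4}}.$$

By (14), (20) and Lemma 2, the logarithm of (19) is at most

$$\mathbb E\max_{0\le m\le C\log N}\Big[C\,\Xi(1+Nm)^{3/4}+Cm\max_\tau\Big|\sum_j\epsilon_{j\tau}\Big|-\frac\eta2Nm\Big].$$

The first term minus $\eta Nm/4$ is at most $C(1+\Xi^4)$. The second term minus $\eta Nm/4$ is nonpositive outside an event of probability $Ce^{-cN}$, and it is always at most $CN\log N$. The expectation is therefore bounded. ∎

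### E. A Matching Lower Bound

**Lemma 6:** Let $\mathbf K=\{0,\dots,K-1\}$ and fix $m>0$. There are deterministic numbers $t_j$ such that, for every $\mathbf M$,

$$\log\operatorname{tr}\mathbf G^{-1}\ge4Km-4\sum_j\tau_jt_j-C\log N, \tag{21}$$

and, for every real $\beta$,

$$\frac1N\log\mathbb E\exp\Big(-\beta\sum_j\tau_jt_j\Big)\to R_\beta(m). \tag{22}$$

*Proof:* Take $b=0$ and $\Gamma=\{\theta:|\tan(\theta/2)|\ge\sinh m\}$. The function $\sinh m\cot(\theta/2)$ is a Möbius map of $e^{i\theta}$. It sends $\Gamma$ to $[-1,1]$ and $b$ to infinity. Outside $\Gamma$ we therefore have

$$g(\theta)=\operatorname{arccosh}\frac{\sinh m}{|\tan(\theta/2)|}.$$

For uniform $\theta$, this has the law of $U_m$, so its mean is indeed $m$. The measure $\omega$ is the pullback of the arcsine law. Its density has only inverse square root singularities, at the two ends of $\Gamma$.

Set $t_j=g(\theta_{jL})$. Since $g$ is nonincreasing on $(0,\pi]$, we have $\sum_{y\in Y}g(y)\le2\sum_j\tau_jt_j$.

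*Proof of (21).* Let $\mathbf c=\mathbf A\mathbf G^{-1}(a_k)_{k<K}$. Then $\sum_{n\in\mathbf M}c_n\cos k\theta_n=1$ for $k<K$, and $\|\mathbf c\|_2^2\le2\operatorname{tr}\mathbf G^{-1}$. Put $\nu_0=1$ and $\nu_{\pm\theta_n}=-c_n/2$. These weights annihilate $e^{ik\theta}$ for $|k|<K$, so

$$\Theta(w)=\sum_{z\in Y\cup\{0\}}\frac{\nu_ze^{-i(K-1)z}}{w-e^{iz}}=O(w^{-2K})\qquad(w\to\infty).$$

The polynomial

$$Q(w)=(w-1)\Theta(w)\prod_{y\in Y}(w-e^{iy})$$

thus has degree at most $2M+1-2K$. Also, $|Q(1)|=\prod_{y\in Y}|1-e^{iy}|$.

Subtract from $\log|Q|$ the Green function with pole at infinity, multiplied by $2M+1-2K$. The result is subharmonic on $\overline{\mathbb C}\setminus\Gamma$, so

$$\log|Q(1)|\le\int\log|Q|\,d\omega+(2M+1-2K)m.$$

By (13), this rearranges to

$$(2K-1)m-\sum_{y\in Y}g(y)\le\int\log|(w-1)\Theta(w)|\,d\omega(w).$$

We have $|\nu_z|^2\le\operatorname{tr}\mathbf G^{-1}$ and $\int|w-e^{iz}|^{-1/4}d\omega\le C$, uniformly in $z$. Jensen's inequality applied to $|\Theta|^{1/4}$ bounds the right side by $\frac12\log\operatorname{tr}\mathbf G^{-1}+C\log N$. This proves (21).

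*Proof of (22).* The empirical law of the $t_j$ converges to the law of $U_m$. Its second moments are bounded, since the singularity of $g$ is logarithmic. Give each sequence of sizes $(\tau_j)$ the weight

$$\prod_jq_{\tau_j}e^{\lambda_{\tau_j}(m)-\beta\tau_jt_j}.$$

The total weight is $\exp\big(L\sum_j\Phi_{\lambda(m)}(t_j)\big)=e^{NR_\beta(m)+o(N)}$. After normalization the $\tau_j$ are independent. By (12), their frequencies converge in probability to $q_\tau$.

Call a sequence admissible if it is an ordering of the sizes in the list. At least half of the weight belongs to sequences that become admissible after $o(N)$ changes. Such changes alter the weight by a factor $e^{o(N)}$, because $\sum_jt_j^2\le CN$. Each admissible sequence arises from at most $e^{o(N)}$ others. The admissible sequences therefore have total weight $e^{NR_\beta(m)+o(N)}$.

For an admissible sequence, $\sum_j\lambda_{\tau_j}=o(N)$. By Stirling's formula, its probability in the loss model is $e^{o(N)}\prod_jq_{\tau_j}$. This proves (22). ∎

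### F. Completion of the Proof

*Part (a).* Put $\beta=4\alpha$, choose $\kappa<\kappa'<\kappa_\beta$, and let $\eta=\beta(\kappa_\beta-\kappa')$. Lemma 2 gives $\beta\kappa'm\le-R_\beta(m)-\eta m$. By Lemma 5, each of the $2N$ terms in (17) has bounded expectation.

*Part (b).* Again let $\beta=4\alpha$. Choose $\kappa<\kappa'<\kappa''<p$ and put $\eta=\beta(\kappa''-\kappa')$. By (4),

$$\beta\kappa'm\le\Psi_\beta(\kappa'')-R_\beta(m)-\eta m.$$

Lemmas 4 and 5 give $\mathbb E\operatorname{tr}\mathbf G^{-\alpha}\le CNe^{N\Psi_\beta(\kappa'')}$. Letting $\kappa''\downarrow\kappa$ gives the upper bound.

Conversely, $\operatorname{tr}\mathbf G^{-\alpha}\ge(\operatorname{tr}\mathbf G^{-1}/K)^\alpha\ge1$. By Lemma 6, the lower limit is at least $\beta\kappa m+R_\beta(m)$ for every $m\ge0$. The sign of the limit was determined after Lemma 2.

*Part (c), upper bound.* Fix $0<s'<s$ and $0<I'<I(s')$. For each $m$, some $\beta>0$ satisfies $\beta(s'/4-\kappa m)-R_\beta(m)>I'$. By Lemma 2, the value $\beta=1$ works for all large $m$, even with $\kappa$ replaced by $(\kappa+p)/2$. Compactness therefore gives finitely many $\beta_i>0$ and a number $\kappa''\in(\kappa,p)$ such that

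$$\max_i\big[\beta_i(s'/4-\kappa''m)-R_{\beta_i}(m)\big]>I'\qquad\text{for all }m\ge0.$$

Take $\kappa'\in(\kappa,\kappa'')$. If $\operatorname{tr}\mathbf G^{-1}\ge e^{sN}$, Lemma 4 supplies $b$ and $g$ with $\kappa'Nm-\sum_j\tau_jg_j\ge Ns'/4$. For some $i$, the maximum in Lemma 5 with $\beta=\beta_i$ and $\eta=\beta_i(\kappa''-\kappa')$ then exceeds $NI'$. By Markov's inequality and a union bound, this has probability at most $CNe^{-NI'}$.

*Part (c), lower bound.* Fix $m>0$ and $s<s'<s''$, and put $S_N=-N^{-1}\sum_j\tau_jt_j$. By (21), for large $N$ the event $S_N>s'/4-\kappa m$ implies $\operatorname{tr}\mathbf G^{-1}\ge e^{sN}$.

The limit (22) is finite and differentiable in $\beta$ on the whole real line. The Gärtner–Ellis theorem [20, Theorem 2.3.6] then states that, for every open set $O$ and every $y\in O$,

$$\liminf\frac1N\log\Pr(S_N\in O)\ge-\sup_{\beta\in\mathbb R}\,[\beta y-R_\beta(m)].$$

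Take $O=(s'/4-\kappa m,\infty)$ and $y=s''/4-\kappa m$. The function $R_\beta(m)$ is convex in $\beta$, and its derivative at $\beta=0$ is $-pm<y$. The supremum may thus be restricted to $\beta\ge0$. Optimizing over $m>0$ gives the lower bound $-I(s'')$, since $m=0$ contributes $+\infty$ in (4).

The two bounds agree at every continuity point of $I$. ∎

## References

[1] L. Stanković and M. Brajović, "Analysis of the reconstruction of sparse signals in the DCT domain applied to audio signals," *IEEE/ACM Trans. Audio, Speech, Lang. Process.*, vol. 26, no. 7, 2018.

[2] L. Stanković and I. Stanković, "Reconstruction of sparse and nonsparse signals from a reduced set of samples," arXiv:1512.01812.

[3] G. Coluccia, A. Roumy, and E. Magli, "Exact performance analysis of the oracle receiver for compressed sensing reconstruction," arXiv:1403.1696.

[4] E. Dobriban and S. Liu, "Asymptotics for sketching in least squares regression," arXiv:1810.06089.

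[5] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096.

[6] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," arXiv:1701.01211.

[7] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[8] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," arXiv:1111.4422.

[9] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Bandlimited field reconstruction for wireless sensor networks," arXiv:0707.1954.

[10] M. Haikin and R. Zamir, "Analog coding of a source with erasures," arXiv:1602.03498.

[11] H. Xu and Y. Shen, "Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models," arXiv:2609.29286.

[12] A. H. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" arXiv:2004.09643.

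[13] R. Shah and J. Urschel, "On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices," arXiv:2604.15135.

[14] E. A. Rakhmanov, "Bounds for polynomials with a unit discrete norm," *Ann. of Math.*, vol. 165, 2007.

[15] J. Marzo and J. Ortega-Cerdà, "Equidistribution of Fekete points on the sphere," *Constr. Approx.*, vol. 32, 2010.

[16] S. K. Pichorides, "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Math.*, vol. 44, 1972.

[17] F. Augeri, "A transportation approach to the mean-field approximation," arXiv:1903.08021.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[19] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[20] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
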